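# Semialgebraic Neural Networks: From signs to representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mis, Lassas and de Hoop introduced Semialgebraic Neural Networks (SANNs), which produce their output by integrating an ODE with piecewise polynomial data. Their main theorem states that every bounded semialgebraic function, continuous or not, is represented exactly by such a network. Their argument combines homotopy continuation with a decomposition of the domain and a series of gluing constructions. We give a proof of about one page, whose only nonelementary input is the Tarski–Seidenberg theorem. The target function is written as a linear combination of integrals of signs of polynomials, and an explicit network evaluates these integrals one after another. Its vector field does not depend on the state, so solving the ODE amounts to integrating a step function. The construction needs no auxiliary variable, and its Euler discretization with $N$ steps has error $O(1/N)$ uniformly over all inputs.

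## 1 Introduction

A function is semialgebraic when finitely many polynomial conditions describe its graph. Such functions may jump, and their values may be roots of polynomials that cannot be solved by radicals. A feed-forward network made of polynomials and ReLU activations, by contrast, always computes a continuous piecewise polynomial. Mis, Lassas and de Hoop (2025) bridge this gap by letting such a network supply a matrix $M$ and a vector $b$, and then integrating a safeguarded form of the equation $M\dot z=b$. They show that the resulting architecture represents every bounded semialgebraic function $F$. Their method is to make the trajectory follow a root of a deforming system of equations. We ask whether the theorem requires any root to be followed.

It does not. A number in $[0,1]$ equals the time a clock spends below it, so if $0\le F(x)\le 1$, then

$$
F(x)=\int_0^1\chi_S(x,u)\,du,\qquad S=\{(x,u): u<F(x)\},\tag{1}
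$$

where $\chi_S$ is the characteristic function of $S$. The set $S$ is semialgebraic, and this makes $\chi_S$ a linear combination of signs of polynomials (Section 2). A SANN can integrate a sign, because its solver turns $|g|\,\dot z=g$ into $\dot z=\operatorname{sgn}g$. We give each sign its own time interval and let the integrals accumulate (Section 4). The input $x$ stays fixed throughout, so discontinuities of $F$ need no separate treatment.

### 1.1 Related work

**Expressivity of SANNs.** The architecture and the theorem are due to Mis et al. (2025, Theorem 13), and theirs is the only earlier proof we know. For continuous $F$, they encode the graph as a zero set, apply semialgebraic Sard and transversality theorems to a homotopy, and trace the resulting curve. For general $F$, they also use cylindrical decomposition and build networks for characteristic functions. Seven lemmas on transforming and gluing ODEs join the parts. We use none of these results, but we keep three of their ideas: obtaining a sign from $M=|x|$ and $b=x$ (their Section 4.2), taking $M$ to be a multiple of the identity, and running computations consecutively in time (both in their Appendix E). The new step is to take signs of polynomials that involve the time variable, so that (1) replaces the search for a root.

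**Signs and level sets.** Identity (1) is the classical layer-cake formula (Lieb and Loss, 2001, Theorem 1.13). The expansion of a characteristic function in signs is also known. It underlies the sign determination method of Ben-Or, Kozen and Reif (1986), and sharper forms occur in the theory of algebraically constructible functions (McCrory and Parusiński, 1997; Parusiński and Szafraniec, 1997). We prove the easy form that we need.

**Other representations of semialgebraic functions.** Marx et al. (2021) and Henrion, Korda and Lasserre (2023) also handle discontinuous functions through a polynomial in one additional variable. They minimize over that variable, whereas we integrate over it.

### 1.2 Our contribution

**A short proof of the expressivity theorem:** We prove the full theorem, for vector-valued and possibly discontinuous functions on all of $\mathbb R^m$. The whole argument consists of Lemma 3, Proposition 4 and Theorem 6.

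**A smaller class of networks:** The matrix $M$ may be scalar, both $M$ and $b$ may ignore the state, and the auxiliary variable may be dropped.

**Control of the trajectory:** Two supplements give a uniform error bound for the Euler scheme and a variant with $C^1$ trajectories (Section 4.2). The main proof depends on neither.

## 2 Background

### 2.1 Inf-sup definable piecewise polynomials

**Definition 1 (ISD functions).** A function $\mathbb R^d\to\mathbb R$ is *inf-sup definable* (ISD) if it is obtained from real polynomials by finitely many pointwise maxima and minima. A vector- or matrix-valued function is ISD if all its entries are.

ISD functions form a vector space. This follows by induction on the number of maxima and minima, using

$$
f+\max(g,h)=\max(f+g,f+h),\qquad -\max(g,h)=\min(-g,-h),
$$

the same identities with $\max$ and $\min$ exchanged, and the fact that both operations commute with nonnegative scalars. In particular, $|g|=\max(g,-g)$ is ISD whenever $g$ is.

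The recent counterexample to the Pierce–Birkhoff conjecture (Lai, Lim and Ren, 2026) is a continuous piecewise polynomial that is not ISD. We therefore write our network by explicit formulas in $\max$ and $\min$.

### 2.2 Semialgebraic geometry

**Definition 2 (Semialgebraic sets and functions).** A subset of $\mathbb R^d$ is *semialgebraic* if it is obtained by finitely many unions and intersections from sets $\{p=0\}$ and $\{p<0\}$, where $p$ ranges over real polynomials. A function is *semialgebraic* if its graph is.

We quote one classical result (Bochnak, Coste and Roy, 1998, Theorem 2.2.1).

**Theorem (Tarski–Seidenberg).** *The projection $\mathbb R^d\times\mathbb R^n\to\mathbb R^d$ maps semialgebraic sets to semialgebraic sets.*

### 2.3 Semialgebraic functions as integrals of signs

We first treat sets, and then pass to functions through (1). Throughout, $\operatorname{sgn}0=0$.

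**Lemma 3.** *The characteristic function of a semialgebraic set is a finite real linear combination of functions $\operatorname{sgn}p$, with $p$ a polynomial.*

*Proof.* The span of the functions $\operatorname{sgn}p$ contains $1=\operatorname{sgn}1$. It is closed under products, since $\operatorname{sgn}p\cdot\operatorname{sgn}q=\operatorname{sgn}(pq)$. It contains

$$
\chi_{\{p=0\}}=1-\operatorname{sgn}(p^2)\qquad\text{and}\qquad \chi_{\{p<0\}}=\tfrac12\big(\operatorname{sgn}(p^2)-\operatorname{sgn}p\big).
$$

If it contains $\chi_S$ and $\chi_T$, then it contains $\chi_{S\cap T}=\chi_S\chi_T$ and $\chi_{S\cup T}=\chi_S+\chi_T-\chi_S\chi_T$. ∎

**Proposition 4.** *If $F:\mathbb R^m\to\mathbb R^n$ is bounded and semialgebraic, then there are $J\ge1$, polynomials $p_0,\dots,p_{J-1}$ on $\mathbb R^m\times\mathbb R$, and vectors $v_0,\dots,v_{J-1}\in\mathbb R^n$ such that*

$$
F(x)=\sum_{j=0}^{J-1}v_j\int_0^1\operatorname{sgn}p_j(x,u)\,du\qquad\text{for every }x\in\mathbb R^m.\tag{2}
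$$

*Proof.* Choose $B>0$ with $|F_i(x)|\le B$ for all $i$ and $x$. The set

$$
S_i=\{(x,u): 2Bu-B<F_i(x)\}
$$

is the projection of the semialgebraic set $\{(x,u,y): y=F(x),\ 2Bu-B<y_i\}$, so it is semialgebraic. For fixed $x$, the values $u\in[0,1]$ with $(x,u)\in S_i$ form an interval of length $(F_i(x)+B)/(2B)$. Hence

$$
F_i(x)=\int_0^1\big(2B\,\chi_{S_i}(x,u)-B\big)\,du.
$$

By Lemma 3, the integrand is a linear combination of signs of polynomials. Multiply by the $i$-th standard basis vector and sum over $i$. ∎

## 3 Semialgebraic Neural Networks

This section recalls the definitions of Mis et al. (2025, Section 3).

### 3.1 ISD networks

**Definition 5.** The class $\mathrm{ISDnet}(m,n,k)$ consists of all ISD maps

$$
\mathcal N=(M,b):\ \mathbb R^m\times\mathbb R^{n+k}\times\mathbb R\longrightarrow\mathbb R^{(n+k)\times(n+k)}\times\mathbb R^{n+k}.
$$

The three arguments are the input $x$, the state $z$ and the time $s$. The first $n$ coordinates of the state, denoted $\Pi z$, carry the output. The other $k$ are auxiliary.

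### 3.2 SANN architecture

Fix $c_{\max}>0$, and let $\operatorname{clamp}$ replace each coordinate of a vector by the nearest point of $[-c_{\max},c_{\max}]$. Put

$$
\text{clamp-sol}(M,b)=\begin{cases}\operatorname{clamp}(M^{-1}b),&\det M\ne0,\\ 0,&\det M=0.\end{cases}
$$

A network $\mathcal N$ and an input $x$ determine the initial value problem

$$
\dot z(s)=\text{clamp-sol}\big(\mathcal N(x,z(s),s)\big),\qquad z(0)=0,\qquad 0\le s\le1,\tag{3}
$$

and its Euler scheme with $N$ steps,

$$
z_{i+1}=z_i+\tfrac1N\,\text{clamp-sol}\big(\mathcal N(x,z_i,i/N)\big),\qquad z_0=0.\tag{4}
$$

The SANN returns $\Pi z_N$. Its *limit function* is $\mathrm{SANN}^{\lim}(\mathcal N,x,c_{\max})=\Pi z(1)$, which Mis et al. also describe as the limit of $\Pi z_N$. We will verify both descriptions.

Since clamp-sol is discontinuous, we read (3) in the usual integral sense: $z$ is absolutely continuous and satisfies the equation almost everywhere. Proposition 8 shows that the theorem also holds if classical solutions are required.

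## 4 Expressivity of SANNs

### 4.1 Bounded semialgebraic functions

We now build a network that spends time $1/J$ on each term of (2). The case $k=1$ of the following statement is Theorem 13 of Mis et al. (2025), and it contains their Theorem 12 on continuous functions.

**Theorem 6.** *For every bounded semialgebraic $F:\mathbb R^m\to\mathbb R^n$ and every $k\ge0$, there are $\mathcal N\in\mathrm{ISDnet}(m,n,k)$ and $c_{\max}>0$ with*

$$
\mathrm{SANN}^{\lim}(\mathcal N,\cdot,c_{\max})=F.
$$

*More precisely, for every $x\in\mathbb R^m$, problem (3) has exactly one solution, and $z(1)=\lim_{N\to\infty}z_N=(F(x),0)$.*

*Proof.* Take $p_j$ and $v_j$ from Proposition 4. Write $\bar v_j=(v_j,0)\in\mathbb R^{n+k}$, and choose a positive $c_{\max}\ge J\max_j\|v_j\|_\infty$. On the interval $T_j=\big(\tfrac jJ,\tfrac{j+1}J\big)$, the local time $u_j=Js-j$ runs from $0$ to $1$. For all $x$ and $s$, define

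$$
w_j(s)=\max\big(0,\,u_j(1-u_j)\big),\qquad g_j(x,s)=\max\Big(-w_j(s),\ \min\big(w_j(s),\,p_j(x,u_j)\big)\Big).
$$

The function $w_j$ is positive on $T_j$ and zero elsewhere. Thus $g_j$ has the same sign as $p_j(x,u_j)$ when $s\in T_j$, and it vanishes when $s\notin T_j$. Our network is

$$
\boxed{\;M(x,z,s)=\Big(\sum_{j=0}^{J-1}|g_j(x,s)|\Big)I_{n+k},\qquad b(x,z,s)=J\sum_{j=0}^{J-1}g_j(x,s)\,\bar v_j.\;}\tag{5}
$$

It is ISD by Section 2.1.

Fix $x$. Since (5) does not involve $z$, the right side of (3) is a function $V(s)$ of time alone. For $s\in T_j$ we have $M=|g_j|I_{n+k}$ and $b=Jg_j\bar v_j$, and therefore

$$
V(s)=J\,\bar v_j\,\operatorname{sgn}p_j(x,Js-j)\qquad(s\in T_j).\tag{6}
$$

Indeed, if $g_j\ne0$, the right side of (6) is $M^{-1}b$, which the clamp leaves unchanged. If $g_j=0$, then $M=0$ and both sides vanish. At the remaining times $s=j/J$ we have $V(s)=0$.

Each polynomial $p_j(x,\cdot)$ vanishes identically or has finitely many roots, so $V$ is a step function. The only solution of (3) is thus $z(s)=\int_0^sV$. The Euler output $z_N=\frac1N\sum_{i<N}V(i/N)$ is a Riemann sum, so it converges to $z(1)$. Finally, substituting $u=Js-j$ on each $T_j$ and using (2) gives

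$$
z(1)=\sum_{j=0}^{J-1}\int_{T_j}V(s)\,ds=\sum_{j=0}^{J-1}\bar v_j\int_0^1\operatorname{sgn}p_j(x,u)\,du=(F(x),0).\qquad∎
$$

*Remark.* Like the original proof, ours relies on the rule that a singular $M$ gives zero velocity. Singular matrices cannot be avoided. If $M$ is invertible everywhere, the right side of (3) is bounded and locally Lipschitz, so Grönwall's inequality makes the limit function locally Lipschitz. This excludes even the continuous target $\min(1,\sqrt{|x|})$.

### 4.2 Discretization error and regularity

The number of jumps of $V$ is bounded independently of $x$. The Euler scheme therefore converges uniformly, even at the discontinuities of $F$.

**Corollary 7.** *Suppose each $p_j$ has degree at most $d$ in $u$. Then the network (5) satisfies*

$$
\sup_{x\in\mathbb R^m}\|\Pi z_N-F(x)\|_\infty\le\frac{2c_{\max}J(d+1)}{N}\qquad\text{for all }N\ge1.
$$

The trajectories of (5) are piecewise linear, and they satisfy (3) at all but finitely many times. These exceptional times can be removed.

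**Proposition 8.** *In Theorem 6, $\mathcal N$ and $c_{\max}$ can be chosen so that, for every $x$, the solution is $C^1$ and satisfies (3) at every $s\in[0,1]$.*

These two statements are proved in Appendices A and B.

## 5 Example: A square root with a jump

Let $r(x)=\sqrt{\max(0,1-x^2)}$ and $F(x)=r(x)\operatorname{sgn}x$. This function jumps at $0$, where its graph has an isolated point, and it fails to be Lipschitz near $\pm1$. Since

$$
\int_0^1\operatorname{sgn}(1-x^2-u^2)\,du=2r(x)-1,
$$

formula (2) holds with

$$
J=2,\qquad v_0=v_1=\tfrac12,\qquad p_0=x,\qquad p_1=x(1-x^2-u^2).
$$

The network (5) with $c_{\max}=1$ therefore represents $F$. For $x=3/5$, the output rises at unit speed until $s=9/10$, then falls at unit speed, and ends at $4/5=F(3/5)$. For $x=0$, the matrix $M$ is zero at all times, and the output stays at $0=F(0)$.

## 6 Discussion and future work

Our proof shows that the expressivity theorem does not need feedback from the state or nonscalar linear systems. These features may still matter for efficiency. The expansion in Lemma 3 can have exponentially many terms, and it comes after a projection that may itself be expensive. It would be interesting to know how much smaller a state-dependent network can be. We make no claim about training, and we do not reprove the intermediate result of Mis et al. on homotopies (their Theorem 11), which our route bypasses.

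## 7 Conclusion

Every bounded semialgebraic function is a linear combination of integrals of signs of polynomials. A SANN can evaluate these integrals in succession. Together, these two facts prove the expressivity theorem of Mis, Lassas and de Hoop, with a single formula covering continuous and discontinuous targets.

## Appendix A. Discretization error

*Proof of Corollary 7.* Fix $x$. Mark the times $j/J$ for $0\le j<J$. For each $j$ with $p_j(x,\cdot)\not\equiv0$, also mark the times $s\in T_j$ at which $p_j(x,Js-j)=0$. At most $J(d+1)$ times are marked. Now

$$
z_N-z(1)=\sum_{i=0}^{N-1}\int_{i/N}^{(i+1)/N}\big(V(i/N)-V(s)\big)\,ds.
$$

If $[i/N,(i+1)/N)$ contains no marked time, then $V$ is constant there by (6), and the $i$-th term is zero. At most $J(d+1)$ terms remain, and each has norm at most $2c_{\max}/N$. ∎

## Appendix B. Classical solutions

To remove the corners of the trajectory, we multiply each sign in (2) by a rational function that vanishes at the sign changes and leaves the integral unchanged. Because of the clamp, this function must be bounded uniformly in $x$.

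**Lemma 9.** *Let $p(x,u)$ be a nonzero polynomial divisible by $u(1-u)$, and let $U=\{p\ne0\}$. There are polynomials $A$ and $C$, with $C>0$ on $U$, such that $h=A/C$ is bounded on $U$ and the following hold whenever $p(x,\cdot)\not\equiv0$:*

1. *$h(x,u)\to0$ as $u$ tends to any real root of $p(x,\cdot)$.*
2. *$\int_{r_1}^{r_2}h(x,u)\,du=r_2-r_1$ for any real roots $r_1<r_2$ of $p(x,\cdot)$.*

*Proof.* Primes on functions of $(x,u)$ denote derivatives in $u$. Let $d=\deg_up$ and $L=2\cdot d!$. On $U$, define

$$
a_\ell=\frac{\partial_u^\ell p}{p},\qquad W=\sum_{\ell=1}^d a_\ell^{L/\ell},\qquad E=\frac{a_1^{L-1}}{W}.
$$

If $(x,u)\in U$, then $p(x,\cdot)$ is nonconstant, because it vanishes at $0$. So one of $a_1,\dots,a_d$ is nonzero. The exponents $L/\ell$ are even, and hence $W>0$ on $U$.

Say that an expression $P(a_1,\dots,a_d)/W^i$, with $P$ a polynomial, has *weight* $\nu$ if the substitution $a_\ell\mapsto\lambda^\ell a_\ell$ multiplies it by $\lambda^\nu$ for all $\lambda>0$. An expression of weight $0$ is bounded, since this substitution moves any nonzero $(a_1,\dots,a_d)$ into the compact set $\{W=1\}\subset\mathbb R^d$. Differentiation raises the weight by one, because $a_\ell'=a_{\ell+1}-a_1a_\ell$ and $a_{d+1}=0$. As $E$ has weight $-1$, both $E'$ and $EE''$ are bounded on $U$.

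Now let $r$ be a real root of $p(x,\cdot)\not\equiv0$, of multiplicity $\mu\in\{1,\dots,d\}$. As $u\to r$,

$$
(u-r)^\ell a_\ell\longrightarrow\mu(\mu-1)\cdots(\mu-\ell+1).
$$

It follows that $E/(u-r)$ tends to a number $\gamma_\mu>0$ that depends only on $\mu$ and $d$. The rational function $E(x,\cdot)$ thus extends smoothly across $r$, with $E=0$ and $E'=\gamma_\mu$ there.

Choose a univariate polynomial $Q$ with $Q(\gamma_\mu)=1/\gamma_\mu$ for $\mu=1,\dots,d$, and set

$$
h=1-\big(E\,Q(E')\big)'=1-E'\,Q(E')-EE''\,Q'(E').
$$

The second expression shows that $h$ is bounded and has property 1. The first gives property 2, since $E\,Q(E')$ is smooth in $u$ and vanishes at the roots. Finally, $h$ is a quotient of polynomials whose denominator is a product of powers of $p$ and $p^LW$, neither of which vanishes on $U$. Multiplying numerator and denominator by this denominator gives $A$ and $C$. ∎

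*Proof of Proposition 8.* We may assume that each $p_j$ in (2) is nonzero, replacing $(p_j,v_j)$ by $(1,0)$ otherwise. Multiply each $p_j$ by $u(1-u)$, which leaves (2) unchanged. Let $h_j=A_j/C_j$ be given by Lemma 9, define $g_j$ as in Theorem 6, and replace (5) by

$$
M=\Big(\sum_j|g_j|\,C_j(x,u_j)\Big)I_{n+k},\qquad b=J\sum_jg_j\,A_j(x,u_j)\,\bar v_j.
$$

This network is ISD, because products of ISD functions are ISD (Henriksen and Isbell, 1962). Choose $c_{\max}$ larger than every $J\|v_j\|_\infty\sup_{\{p_j\ne0\}}|h_j|$.

Fix $x$. The argument for (6) now gives

$$
V(s)=J\,\bar v_j\,h_j(x,u_j)\operatorname{sgn}p_j(x,u_j)
$$

on the closure of $T_j$, where the right side is read as $0$ if $p_j(x,u_j)=0$. If $p_j(x,\cdot)\equiv0$, then $V$ vanishes on this interval, as it did before. Otherwise, property 1 shows that $V$ is continuous on it and zero at its endpoints. Moreover, $0$ and $1$ are roots of $p_j(x,\cdot)$ and the sign is constant between consecutive roots, so property 2 shows that $\int_{T_j}V$ is unchanged.

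Hence $V$ is continuous on $[0,1]$. The unique solution $z(s)=\int_0^sV$ is $C^1$ and satisfies (3) everywhere, and the Riemann sums $z_N$ converge to $z(1)=(F(x),0)$. ∎
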